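# Near-Optimum Integral Global Routing on Layered Grids of Any Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the error made in rounding a fractional global routing need not depend on the size of the chip. Consider a square grid with a bounded number of layers, wires of unit width, nets with a bounded number of pins, and a fractional routing with at most $u$ wires per edge. For every fixed $\epsilon>0$, a deterministic polynomial-time algorithm finds an integral routing that adds at most $2^{O(\sqrt{\log u})}=u^{o(1)}$ wires to each edge, including edges that were unused. Length bounds on nets and power consumption are preserved up to a factor $1+\epsilon$. Hence we can route with channel width $\mathrm{OPT}+\mathrm{OPT}^{o(1)}$, and with width $2\,\mathrm{OPT}+\mathrm{OPT}^{o(1)}$ if the number of pins is unrestricted. We also show that our rounding theorem fails without the bound on the pins, and for $\epsilon=0$.

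## 1 Introduction

Global routers with a performance guarantee work in two steps. They distribute each net fractionally over several Steiner trees, and then they round. Vygen [2004] showed that the first step can account for coupling, delay bounds and power consumption. This step has since been generalized and accelerated (Müller, Radke and Vygen [2011], Held et al. [2018], Blankenburg [2022]).

The guarantee for the second step is still essentially that of Raghavan and Thompson [1987]. If there are $m$ edges with at most $u$ wires each, randomized rounding adds $O(\sqrt{u\log m}+\log m)$ wires to an edge. This bound deteriorates when chips grow and the number of tracks per edge stays the same. Vygen reported that the overloads seen in practice are far smaller and can mostly be repaired. In general graphs, however, the integrality gap is unbounded (Andrews et al. [2010]), so a bound independent of the size must use the geometry of a chip.

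We prove such a bound for layered grids. For nets with a bounded number of pins the error is $u^{o(1)}$, whatever the size of the grid and the lengths of the nets. Thus the dependence on $m$ disappears, and so does the square root of $u$. The price is an arbitrarily small fixed stretch of the wires, and the use of a few tracks on every edge.

Our algorithm cuts the trees recursively into segments and rounds every segment separately. A net may then be assembled from segments that belonged to other nets, which requires many segments with nearly the same ends. A pair of ends has four coordinates, and this gives too many possibilities. The main new observation is that two coordinates suffice: after removing a small piece at each end, the ends of any path lie in one of a few fixed two-parameter families.

Section 2 describes the model, the main theorem and earlier work. The theorem is proved in Sections 3 and 4. Section 5 treats coupling, large nets and channel width, and Section 6 contains the lower bounds. We end with open questions in Section 7.

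## 2 Global Routing on Layered Grids

We fix a constant $h$, on which all hidden constants may depend. Logarithms are binary. A *layered grid* is an undirected graph $G$, possibly with parallel edges, with
$$V(G)\subseteq\{0,\dots,n-1\}^2\times\{1,\dots,h\},$$
maximum degree at most $h$, and lengths $l:E(G)\to[1,h]$. Each vertex has a *position* and a *layer*. We require:

- (G1) Every edge is a *via*, joining vertices at the same position, or is *horizontal* or *vertical*, joining neighbouring positions of a row or column.
- (G2) The vertices at each position are connected by vias.
- (G3) In some layer, every two neighbouring positions of a row are joined by an edge whose length is minimum among all horizontal edges. The same holds, possibly in another layer, for columns and vertical edges.

The usual global routing graph, with preferred directions and with lengths determined by the layer, is a layered grid. The length of an edge stands for its capacitance. Layered grids can have arbitrarily large genus.

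Distances between positions are measured in the maximum norm. The *diameter* $\operatorname{diam}(P)$ of a path is the largest distance between two of its positions.

The *link* from a vertex $v$ to a vertex $v'$ is a path that follows the row of $v$ and then the column of $v'$. It uses the edges of (G3), with vias only at its ends and its corner. It is empty if $v=v'$. A link stays in the bounding box of its ends, and it is longer than a shortest $v$-$v'$-path by at most $O(1)$.

A *net* $N$ is a set of at least two vertices, called pins, one of which is the driver. A *fractional routing* consists of numbers $x_{N,Y}\ge0$ for the Steiner trees $Y$ of each net, with $\sum_Yx_{N,Y}=1$. It is given by a list of its positive entries, and all leaves of its trees are pins. We write
$$f(e):=\sum_N\ \sum_{Y:\,e\in E(Y)}x_{N,Y},\qquad \bar l(N):=\sum_Yx_{N,Y}\,l(Y)$$
for the load of an edge and the average length of a net.

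Following Vygen [2004], power consumption is the sum of the net lengths with weights $c(N)\ge0$. Critical paths form a family $\mathcal M$ of sets of nets, and the delay of $M\in\mathcal M$ is the sum of its net lengths with weights $c(M,N)\ge0$. Suppose each net lies in at most $\mu$ of these sets. Let $\gamma_M$ be the maximum of $c(M,N)l(Y)$ over $N\in M$ and $x_{N,Y}>0$.

**Theorem 1.** *Let $x$ be a fractional routing of nets with at most $q$ pins in a layered grid. Let $u\ge2$ with $f(e)\le u$ for all $e$, and let $0<\epsilon\le1$. Then we can find, in deterministic polynomial time, a Steiner tree $Y_N$ for each net such that:*

*(a) every edge $e$ belongs to at most $f(e)+\Delta$ of these trees, where*
$$\Delta=q\,\epsilon^{-7}\,2^{O(\sqrt{\log(uq/\epsilon)})};$$

*(b) for each $N$ there is a tree $Y$ with $x_{N,Y}>0$ such that the total length of $Y_N$, and the length of each of its driver-to-pin paths, is at most $1+\epsilon$ times the corresponding length in $Y$;*

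*(c) $\sum_Nc(N)l(Y_N)\le(1+\epsilon)\sum_Nc(N)\bar l(N)$;*

*(d) $\sum_{N\in M}c(M,N)l(Y_N)\le(1+\epsilon)\big(\sum_{N\in M}c(M,N)\bar l(N)+4\mu\gamma_M\big)$ for all $M\in\mathcal M$.*

We compare this with earlier work. If all trees have at most $t$ edges, the rounding theorem of Karp et al. [1987] gives an error $O(t)$, and vector balancing gives $O(\sqrt{t\log m})$ (Bansal et al. [2017]). Leighton et al. [2001] use the Local Lemma to replace the dependence on $m$ by one on $t$. All these bounds grow with the chip if it has long nets. They come from selecting one given tree per net, and by Theorem 11 no such selection can guarantee an error $o(u)$.

For two-pin nets in a planar mesh, Kleinberg and Tardos [1995] and Rabani [1996] obtained constant-factor bounds for the related problems of disjoint paths and path colouring. Our treatment of long wires borrows their use of submeshes as crossbars and Rabani's use of many scales.

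Additive errors independent of the size are known in special cases. These include a single source (Dinitz, Garg and Goemans [1999]), unit demands on one face of a planar graph (Okamura and Seymour [1981]), and outerplanar graphs (Alemán-Espinosa and Kumar [2025], Alemán Espinosa and Schlomberg [2026]). See Chekuri et al. [2025] and Poremba and Shepherd [2026] for other planar classes. None of these results covers arbitrary pins in a grid.

## 3 Cutting Trees into Segments

Let $C$ be a sufficiently large constant depending on $h$, and set
$$j_0:=\lceil C\log(uq/\epsilon)\rceil,\quad L:=h4^{j_0},\quad d:=\lceil\sqrt{\log L}\,\rceil,\quad K:=\lceil C2^d/\epsilon\rceil,\quad D:=Cq2^dK^2.$$
Then $K\ge C\epsilon^{-1}\log L$. Until the final estimate of $\Delta$, hidden constants do not depend on $C$.

Cut each tree at its pins and at its vertices of degree at least three. This gives fewer than $2q$ paths, called *branches*. We orient each branch, and its subpaths inherit the orientation. A path is *short* if it has at most $L$ edges, and *long* otherwise.

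We begin with short paths. For a power of two $s$, tile $\mathbb Z^2$ by aligned $s\times s$ squares. A *slab* of size $s$ is the union of three consecutive squares in a row or column. A position $p$ in a slab $S$ has a short coordinate $\alpha_S(p)\in\{0,\dots,s-1\}$ and a long coordinate in $\{0,\dots,3s-1\}$. Let $\beta_S(p)$ be the long coordinate divided by 3 and rounded down.

**Lemma 2.** *Let $P$ be a path with $\operatorname{diam}(P)\ge12s$. Then $P$ is a concatenation $P'QP''$, where $P'$ and $P''$ have diameter less than $3s$, and the first and last positions $p,p'$ of $Q$ lie in slabs $S,S'$ of size $s$ with*
$$(\alpha_S(p),\beta_S(p))=(\beta_{S'}(p'),\alpha_{S'}(p')).\tag{1}$$

**Proof:** Take the square containing the first position of $P$ together with its eight neighbours. Consider the maximal initial part of $P$ inside this block. The path leaves the block through one of its four sides. Let $S$ be the slab of the block along this side. The initial part starts outside $S$ and ends at the outer side of $S$. So it has a subpath inside $S$ on which $\alpha_S$ takes both values $0$ and $s-1$.

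Starting from the other end of $P$, we get in the same way a final part, a slab $S'$, and a subpath crossing $S'$. The initial and final parts have diameter less than $3s$. They are disjoint, since otherwise $\operatorname{diam}(P)<6s$.

Map the first subpath to $\{0,\dots,s-1\}^2$ by $(\alpha_S,\beta_S)$, and the second by $(\beta_{S'},\alpha_{S'})$. Consecutive vertices are mapped to equal or adjacent points. So we get two walks in a planar $s\times s$ grid, one joining the left and right sides and one joining the bottom and top sides. They have a common point. Take a preimage on each subpath, and let $Q$ be the part of $P$ between them. □

We call $Q$ a *chord* of size $s$, and the point (1) its *key*. A short path $P$ is decomposed into a sequence $\mathrm{Split}(P)$ of edges and chords as follows.

- If $\operatorname{diam}(P)<K$, then $\mathrm{Split}(P)$ is the sequence of its edges.
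- Otherwise let $s$ be the power of two with $Ks\le\operatorname{diam}(P)<2Ks$. Apply Lemma 2, and let $\mathrm{Split}(P)$ consist of $\mathrm{Split}(P')$, $Q$ and $\mathrm{Split}(P'')$.

Each recursive call divides the diameter by at least $K/3\ge2^d$, and $L\le2^{d^2}$. So the recursion has depth at most $d$, and
$$\mathrm{Split}(P)\text{ has at most }2^d\text{ chords and at most }2^dhK^2\text{ edges.}\tag{2}$$
Moreover, every chord $Q$ of size $s$ satisfies
$$Ks/2\le\operatorname{diam}(Q)<2Ks,\qquad\text{and hence}\quad l(Q)\ge|E(Q)|\ge Ks/2.\tag{3}$$

For long branches the recursion would produce a number of pieces that grows with $n$, so we treat them differently. Let
$$R_j:=2^{\lfloor j/10\rfloor},\qquad a_j:=2^j/R_j,$$
and let $J$ be the largest $j$ with $a_j\le n$. Then $2^J\le n^{10/9}$. If a long branch exists, then $n>2^{j_0}$ and thus $J>j_0$.

For $j\le J$, cut $\{0,\dots,n-1\}$ into blocks of $a_j$ consecutive numbers, adding the remainder to the last block. A *$j$-cell* is a product of two such blocks. Every $(j+1)$-cell is a union of at most $3\times3$ $j$-cells, and there is only one $J$-cell.

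Fix a *shift* $\sigma\in\{0,\dots,2^J-1\}$ and a long branch with vertices $v_0,\dots,v_b$. For $j_0\le j\le J$, a *$j$-interval*, or interval of level $j$, is a subpath from $v_i$ to $v_{i+2^j}$ with
$$i\equiv\sigma\pmod{2^j},\qquad 2^j\le i\le b-2^{j+1}.\tag{4}$$
For $j>j_0$, the halves of a $j$-interval are $(j-1)$-intervals. The maximal intervals partition the branch, except for a *stub* with fewer than $2^{j_0+1}$ edges at each end.

**Lemma 3.** *The levels of consecutive maximal intervals differ by at most one, and the first and last have level $j_0$. At most four maximal intervals have a given level $j<J$, and those of level $J$ are consecutive.*

**Proof:** Let $j>j_0$. By (4), the $2^{j-1}$ edges on either side of a $j$-interval form a $(j-1)$-interval. This proves the first statement. If a $j$-interval with $j<J$ is maximal, the aligned range of length $2^{j+1}$ containing it violates (4). Then $i<3\cdot2^j$ or $i>b-4\cdot2^j$, which leaves at most four values of $i$. The last claim is immediate from (4). □

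If a branch has several $J$-intervals, we keep the first and discard the others.

We now define a forest. Its *roots* are the triples $(N,Y,\sigma)$ with $x_{N,Y}>0$. The other nodes are subpaths, called *segments*.

- The children of a root are the members of $\mathrm{Split}(P)$ for all its short branches and stubs $P$, and the maximal intervals kept on its long branches.
- The children of a $j$-interval with $j>j_0$ are its halves.
- The children of a $j_0$-interval $P$ are the members of $\mathrm{Split}(P)$.
- A chord is cut at a middle vertex into halves $P_1,P_2$. Its children are the members of $\mathrm{Split}(P_1)$ and $\mathrm{Split}(P_2)$.
- Single edges are leaves.

Segments at different places of the forest count as different objects. The *generation* of a chord is the number of chords among its proper ancestors. It is less than $\log L$, by the halving and (3). Siblings are edge-disjoint, so the forest has polynomial size.

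The root $(N,Y,\sigma)$ and all its descendants get the *value* $2^{-J}x_{N,Y}$. The leaves equal to an edge $e$ then have total value at most $f(e)$.

The numbers $x_{N,Y}$, summed over all branches through a vertex, add up to at most $hu$. A vertex of a branch is an end of a $j$-interval for at most a fraction $2^{-j}$ of the shifts. Hence
$$\text{the }j\text{-intervals with an end at a given position have total value }O(u2^{-j}).\tag{5}$$

## 4 Rounding and Reassembling

We first specify which segments may replace each other. The *type* of a chord $Q$ consists of:

- its generation, its size $s$, and its slabs $S,S'$;
- the number $\lfloor\log_{1+1/K}l(Q)\rfloor$;
- for each end, the layer and the long coordinate modulo 3.

Two chords with the same type and the same key have *the same end vertices*.

The *class* of a $j$-interval $P$ consists of $j$, the $j$-cells of its first and last vertex, and $\lfloor l(P)/a_j\rfloor$.

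We define four kinds of *groups* of segments:

1. for each edge $e$, the leaves equal to $e$;
2. for each type and each dyadic square $Z\subseteq\{0,\dots,s-1\}^2$, the chords of this type with key in $Z$;
3. for each column of each $j_0$-cell, the $j_0$-intervals with an end in it;
4. for each class, the intervals of this class.

The *tolerance* $\tau(g)$ of a group $g$ is $D$ for the first three kinds, and $R_j$ for a class of $j$-intervals. Let $x(g)$ be the total value of $g$.

The next lemma is the rounding argument of Beck and Fiala [1981] and Karp et al. [1987], combined with a matroid constraint as in Király, Lau and Singh [2012].

**Lemma 4.** *Let $\mathcal P$ be the product of a matroid base polytope and a unit cube, and let $x\in\mathcal P$. Let $A$ be a nonnegative matrix with column sums at most $\frac12$, and let $c$ be a cost vector. Then we can find in polynomial time an integral $z\in\mathcal P$ with $c^\top z\le c^\top x$ and $\|Az-Ax\|_\infty\le1$.*

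**Proof:** Start with all equations of $Az=Ax$. Compute a minimum-cost vertex $z$ of the part of $\mathcal P$ that satisfies the current equations, and fix its integral coordinates permanently. Let $F$ be the set of fractional coordinates, and suppose $F\ne\emptyset$.

The tight rank constraints of a matroid are spanned by a chain. So the affine hull of the smallest face of $\mathcal P$ containing $z$ is obtained by fixing the integral coordinates and prescribing integral sums on disjoint sets. Any such set that meets $F$ contains at least two members of $F$. The face therefore has dimension at least $|F|/2$, and at least $|F|/2$ equations must remain.

The entries of $A$ in the columns $F$ sum to at most $|F|/2$. So some remaining equation has sum at most 1 in these columns. Delete it and repeat. The deleted row can change by at most 1 afterwards, and the cost never increases. □

We use one variable for each node of the forest, starting at its value. The bases of the matroid are the sets containing exactly one root of each net. A node is *chosen* if its variable is rounded to 1. A segment is *requested* if its parent is chosen. A segment can be chosen without being requested, and vice versa. Intermediate objects with their own supply and demand also appear in the bin packing algorithm of Hoberg and Rothvoss [2017].

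For each group $g$, the matrix has one row counting its chosen segments and one counting its requested segments, both divided by $\tau(g)$. Before the division, both have fractional value $x(g)$.

The column of a node involves its own groups and those of its children. A chord lies in $O(\log L)$ groups, and any other segment in at most three. By (2) and Lemma 3, these rows contribute at most
$$\frac{O(q2^dK^2)}{D}+\sum_{j\ge j_0}\frac{O(q)}{R_j}\le\frac14$$
to a column sum. For each $M\in\mathcal M$ with $\gamma_M>0$ we add a row with entry $c(M,N)l(Y)/(4\mu\gamma_M)$ at each root $(N,Y,\sigma)$ with $N\in M$. These rows contribute at most $\frac14$ as well. The cost of a root is $c(N)l(Y)$, and segments cost nothing. So Lemma 4 applies, and
$$\text{the numbers of chosen and of requested segments in }g\text{ lie within }\tau(g)\text{ of }x(g).\tag{6}$$

ROUNDING ALGORITHM

*Input:* A fractional routing as in Theorem 1.

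*Output:* A Steiner tree $Y_N$ for each net $N$.

① Build the forest and round it by Lemma 4.

② Match requested chords to chosen chords of the same type, and requested intervals to chosen intervals of the same class.

③ Working upwards, replace every branch of every chosen root by a walk with the same ends.

④ For each net $N$, let $Y_N$ be a tree of shortest paths from the driver to the pins in the union of its walks.

The next two lemmas specify ② and ③. Every chosen chord or interval will *offer* a walk, and every requested segment will *receive* one. An offered walk is passed only to the matching partner, and a received walk is used only by the parent. A requested leaf receives its edge. All other paths inserted along the way are called *auxiliary*.

**Lemma 5.** *Every requested chord $Q$ can receive a walk with the same ends and length at most $(1+\frac\epsilon3)l(Q)$, in such a way that each position lies on $O(DK^5\log^4L)$ auxiliary paths.*

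**Proof:** Fix a type. We match hierarchically, in the spirit of Ajtai, Komlós and Tusnády [1984]. Process the dyadic squares $Z$ in order of increasing size. Among the unmatched chords with key in $Z$, match as many requested ones to chosen ones as possible. The number left over is the absolute difference of the two counts for $Z$, which is at most $2D$ by (6). So at most $8D$ pairs are formed at any square with more than one point. At most $2D$ requested chords of the type stay unmatched.

We define the walks by decreasing generation. A chosen chord offers the concatenation of the walks received by its children. An unmatched requested chord receives itself, as an auxiliary path. A requested chord $Q$ matched to $Q'$ receives the walk offered by $Q'$, extended by two links to the ends of $Q$.

In the last case $l(Q')\le(1+1/K)l(Q)$. The links lie in $S$ and $S'$, so by (3) they have length $O(s)=O(l(Q)/K)$. Each generation thus increases the stretch by a factor $1+O(1/K)$. The total stretch is at most $e^{O(\log L)/K}\le1+\epsilon/3$.

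It remains to count auxiliary paths. Pairs formed at a one-point square have the same ends, so their links are empty. The links of a pair formed at a larger square $Z$ lie in the two rectangles in $S$ and $S'$ that are mapped to $Z$ by the two sides of (1). For a fixed type and a fixed side length of $Z$, a position lies in at most two such rectangles. So it lies on $O(D\log L)$ auxiliary paths of one type.

By (3), a type can affect a position only if both its slabs are within distance $O(Ks)$ of it. There are $O(\log L)$ generations, $O(\log L)$ sizes, $O(K^4)$ such pairs of slabs, and $O(K\log L)$ rounded lengths. This makes $O(K^5\log^3L)$ types. □

Let $P$ be a short branch or a stub of a chosen root, or a chosen $j_0$-interval. All members of $\mathrm{Split}(P)$ are requested. Their walks concatenate to a walk $\hat P$ with the same ends as $P$, and $l(\hat P)\le(1+\epsilon/3)l(P)$.

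**Lemma 6.** *Every long branch $B$ of a chosen root can be replaced by a walk with the same ends and length at most $(1+\epsilon)l(B)$, in such a way that each position lies on $O(D)$ further auxiliary paths.*

**Proof:** In each class, match as many requested intervals to chosen ones as possible. Call the remaining requested intervals *unserved*. By (6), a class of level $j$ has at most $2R_j$ of them.

*Ports.* A $j$-interval has diameter at most $R_ja_j$ and length at most $hR_ja_j$. So a given $j$-cell occurs in $O(R_j^3)$ nonempty classes. By (5) and (6), the number of chosen or requested $j$-intervals with an end in this cell is
$$O(ua_j^22^{-j}+R_j^4)=O(u2^{0.8j}).\tag{7}$$
There are $O(R_j^2)$ $j$-cells within distance $2^{j+2}$ of this cell. The number of unserved $j$-intervals with an end in one of them is
$$O(R_j^6)=O(2^{0.6j}).\tag{8}$$

A *$j$-line* is a row or column whose coordinate is an odd multiple of $2^{\lfloor j/20\rfloor}$. A row or column is a $j$-line for at most 20 values of $j$. Every $j$-cell meets at least $2^{0.85j-1}$ $j$-lines in each direction.

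Each chosen $j$-interval, and separately each unserved one, gets two *ports* of level $j$. These are vertices in the $j$-cells of its two ends, at crossings of $j$-lines. Two ports of level $j$ *conflict* if they have the same cell, or if they belong to unserved intervals and their cells are within distance $2^{j+2}$. By (7), (8) and the choice of $j_0$, a port has fewer than $2^{0.85j-1}$ conflicts. So we can place the ports greedily such that conflicting ports have different rows and different columns.

*Walks.* The walk offered or received by a $j$-interval will join two ports of level $j$ in the cells of its ends. We proceed by increasing level.

- A chosen $j_0$-interval $P$ offers $\hat P$, extended by the links from its ports to its ends.
- A chosen interval of higher level joins its first port, the two walks received by its halves, and its second port by three links. It offers the result.
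- A matched requested interval receives the walk offered by its partner.
- An unserved interval receives the link between its two ports.

Finally, $B$ is replaced by the walks $\hat P$ of its stubs and the walks received by its kept maximal intervals, joined in their order by links. A link to a stub starts at the port.

*Lengths.* By Lemma 3, and since there is only one $J$-cell, each link other than those of unserved intervals has one of three forms:

- (i) it joins two ports of level $j$ in one $j$-cell;
- (ii) it joins ports of levels $j-1$ and $j$ in one $j$-cell;
- (iii) $j=j_0$, and it runs within a $j_0$-cell from a port to an end of a chosen or requested $j_0$-interval.

It therefore has length $O(a_j)$, and we charge it to a $j$-interval at which it is attached. Each interval is charged $O(1)$ times.

The lengths of two matched $j$-intervals differ by less than $a_j$. The link of an unserved $j$-interval $P$ has length at most $l(P)+O(a_j)$, because links are shortest up to $O(1)$. A $j$-interval has length at least $R_ja_j$, so level $j$ increases the stretch by a factor $1+O(1/R_j)$. The total stretch is at most
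$$\Big(1+\frac\epsilon3\Big)\prod_{j\ge j_0}\big(1+O(1/R_j)\big)\le1+\epsilon.$$

*Loads.* Fix a position $p$ and a link through $p$. Then $p$ lies in the row of its first end or in the column of its second end.

Suppose this end is a port, of level $j$. The row or column is then a $j$-line, which leaves at most 40 values of $j$. If the link belongs to an unserved interval, the port is within distance $2^{j+1}$ of $p$. Two such ports conflict, so the line contains at most one. Otherwise the port lies in the $\min\{j+1,J\}$-cell of $p$, which has at most three ports of level $j$ on this line. Every port is an end of at most two links. So there are $O(1)$ links in this case.

If the end is not a port, the link has form (iii), and its interval belongs to the group of the third kind determined by $p$. By (5), this group has value $O(u/R_{j_0})\le1$. By (6), there are $O(D)$ such links. □

**Proof of Theorem 1:** Each net has one chosen root $(N,Y,\sigma)$. Every branch of $Y$ has been replaced by a walk with the same ends and stretch at most $1+\epsilon$. Driver-to-pin paths in $Y$ are concatenations of branches, so ④ gives (b). Statements (c) and (d) follow from (b) and from the costs and rows used in Lemma 4.

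Each offered or received walk is passed on at most once. So the final walks together use each requested leaf and each auxiliary path at most once. By (6), at most $f(e)+D$ requested leaves are equal to $e$. With Lemmas 5 and 6 we get (a), where
$$\Delta=O(DK^5\log^4L)=O(q2^dK^7\log^4L)=q\,\epsilon^{-7}\,2^{O(\sqrt{\log(uq/\epsilon)})}.$$
There are polynomially many nodes and nonempty groups, so all steps take polynomial time. □

## 5 Coupling, Large Nets, and Channel Width

In the model of Vygen [2004], a wire of net $N$ on edge $e$ gets extra space $y\in[0,1]$. It then occupies $w(N,e)+y\,s(e,N)$ and has capacitance $l(e,N)-y\,v(e,N)$.

Assume that these four functions depend on $N$ only through one of a constant number of wire types. For each wire type, replace every edge by a tight copy of length $l$ and a spaced copy of length $l-v$. Assume that, after scaling the lengths, this is a layered grid.

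**Corollary 7.** *Under these assumptions, consider a fractional solution with at most $u\ge2$ wires per edge and at most $q$ pins per net, and let $0<\epsilon\le1$. We can find in polynomial time Steiner trees and spacings such that:*

- *the space used on each edge $e$ increases by at most $O(\Delta)\max_N(w(N,e)+s(e,N))$;*
- *the power consumption increases by a factor of at most $1+\epsilon$;*
- *the delay of each $M\in\mathcal M$ is at most $1+\epsilon$ times its fractional delay plus $O(\mu\gamma_M)$, where $\gamma_M$ refers to capacitances without extra space.*

**Proof:** Let $y(e,N)$ be the average extra space of net $N$ when it uses $e$. For a uniform threshold $\theta\in[0,1]$, let each tree of $N$ use the spaced copy of $e$ exactly if $y(e,N)>\theta$. This defines a fractional routing of polynomial size with the same space consumption and capacitances. Apply Theorem 1 to each wire type. □

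Suppose that every edge has room for between $\Lambda$ and $\Lambda^{O(1)}$ wires, and that $q$ and $\epsilon$ are fixed. Then a feasible fractional solution is rounded with relative overload $\Lambda^{-1+o(1)}$. Theorem 4 of Vygen [2004] gives a bound of order at least $\sqrt{(\log m)/\Lambda}$. The bounds for critical paths are incomparable, since ours depends on $\mu$ instead of $\log(m+|\mathcal M|)$.

Nets with many pins can be included if their load is counted twice.

**Theorem 8.** *Consider a fractional routing of arbitrary nets in a layered grid, with loads $f(e)\le u$. Let $u,q\ge2$, and let $f'$ be the load due to nets with more than $q$ pins. We can find in polynomial time an integral routing in which every edge $e$ has load at most*
$$f(e)+f'(e)+q\,2^{O(\sqrt{\log(uq)})}.$$

**Proof:** For each tree $Y$ of a net $N$ with more than $q$ pins, list the pins in depth-first order and join consecutive pins by their path in $Y$. These paths use every edge of $Y$ at most twice. Make each of them, with each shift, a separate root of value $2^{-J}x_{N,Y}$.

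Regard these roots as edges of a multigraph on the pins of $N$. Their values form a convex combination of spanning trees. So in Lemma 4 we can use the graphic matroid for $N$, and the chosen roots connect its pins. The rest of the proof of Theorem 1(a) is unchanged, with $\epsilon=1$ and loads at most $f+f'\le2u$. □

The *channel width* of a routing is its maximum edge load (cf. Karp et al. [1987]). Let OPT be the minimum channel width of an integral routing.

**Corollary 9.** *In layered grids we can find in polynomial time a routing of channel width $\mathrm{OPT}+2^{O(\sqrt{\log(2\,\mathrm{OPT})})}$ if the number of pins per net is bounded by a constant. For arbitrary nets we can achieve $2\,\mathrm{OPT}+2^{O(\sqrt{\log(2\,\mathrm{OPT})})}$.*

**Proof:** For boundedly many pins, shortest Steiner trees can be computed in polynomial time (Dreyfus and Wagner [1972]). So the ellipsoid method solves the fractional problem, and we apply Theorem 1.

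For arbitrary nets, solve the fractional problem in which a net is routed by a spanning tree on its pins, each edge being realized by a path. Its optimum is at most $2\,\mathrm{OPT}$, and its dual separation problem is a minimum spanning tree problem. Round as in the proof of Theorem 8. □

## 6 Lower Bounds

We first show that $\Delta$ must grow polynomially with the number of pins. Each net below has two cheap trees, and mixing them costs in proportion to the boundary between the two regions. The analysis follows the domain wall argument of Imry and Ma [1975] for magnets in a random field.

**Theorem 10.** *For $h=9$ and infinitely many $q$, there is a fractional routing of nets with $q$ pins in a layered grid, with loads at most $q$, such that every integral routing exceeds the fractional load of some edge by $\Omega(\sqrt q/\log^{3/2}q)$.*

**Proof:** Let $n$ be a large power of two. Each position $p$ has vertices $r_p,b_p,w_p,o_p^+,o_p^-$, and a vertex $t_{pp'}$ for every neighbouring position $p'$. Join each of $r_p,o_p^+,o_p^-$ to both $b_p$ and $w_p$. For neighbours $p,p'$, join $r_p$ to $r_{p'}$, and join $t_{pp'}$ to $b_p$ and $w_{p'}$. All lengths are 1.

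There are $\nu=n^2/64$ nets. Choose independent uniform signs $A_{ip}$. The pins of net $i$ are all $r_p$, all $t_{pp'}$, and all $o_p^{A_{ip}}$, so $q=\Theta(n^2)$. Each net has a tree whose non-pins are exactly the $b_p$, and one whose non-pins are exactly the $w_p$. Both have $q+n^2-1$ edges, and both get weight $\frac12$.

Consider an integral routing with excess at most $k$ on all edges, where $k\ge1$. At every position, each tree contains $b_p$ or $w_p$. Call $(i,p)$ a *defect* if tree $i$ contains both. Each defect costs an additional edge, so there are $O(kn^2)$ defects.

Set $\chi_i(p)=1$ if tree $i$ contains $b_p$, and $\chi_i(p)=-1$ otherwise. If $\chi_i(p)=-1$ and $\chi_i(p')=1$ for neighbours $p,p'$, the pin $t_{pp'}$ makes $(i,p')$ a defect. So all nets together have $O(kn^2)$ pairs of neighbours with different signs.

Fix $p$, and let $I$ be the set of nets containing $o_p^+$. Both edges at this pin have fractional load $|I|/2$. Apart from defects, $\chi_i(p)$ determines which of them net $i$ uses. So $|\sum_{i\in I}\chi_i(p)|$ is at most $2k$ plus twice the number of defects at $p$. The same holds for $o_p^-$, and therefore
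$$\sum_p\Big|\sum_iA_{ip}\chi_i(p)\Big|=O(kn^2).\tag{9}$$

With probability tending to 1, the matrix $A$ has the following two properties, and we fix such a matrix.

First, for all $\xi\in\{\pm1\}^\nu$,
$$\sum_p\Big|\sum_iA_{ip}\xi_i\Big|\ge n^3/256.\tag{10}$$
Indeed, by the Paley–Zygmund inequality, each of the $n^2$ independent terms is at least $n/16$ with probability at least $3/16$. By Hoeffding's inequality, the probability that fewer than $n^2/16$ terms are this large is at most $e^{-n^2/32}=o(2^{-\nu})$.

Second, for all $\zeta\in\{\pm1\}^{n^2}$, all sets of $T$ pairs $(i,Z)$ with $Z$ a dyadic square of a common side length $r$, and all choices of signs,
$$\Big|\sum_{(i,Z)}\pm\sum_{p\in Z}A_{ip}\zeta_p\Big|=O\Big(r\sqrt{T(n^2+T\log n)}\Big).\tag{11}$$
This follows from Hoeffding's inequality for $Tr^2$ independent signs, since there are at most $2^{n^2}(2\nu n^2)^T$ choices for each $r$ and $T$.

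For a dyadic square $Z$, let $\chi_i(Z)$ be a majority sign of $\chi_i$ on $Z$. Let $\xi_i$ be this sign for the whole grid. If $Z^*$ denotes the parent square of $Z$, then
$$\chi_i(p)-\xi_i=\sum_{Z\ni p}\big(\chi_i(Z)-\chi_i(Z^*)\big),\tag{12}$$
where the sum runs over proper dyadic squares.

Suppose $Z$ has side $r$ and $\chi_i(Z)\ne\chi_i(Z^*)$. Then each sign occurs at least $r^2/2$ times in $Z^*$. If each sign fills a row of $Z^*$, every column has a sign change. Otherwise at least $r/4$ rows have one. Hence the number of such pairs $(i,Z)$ is $T=O(kn^2/r)$.

Let $\zeta_p$ be the sign of $\sum_iA_{ip}\xi_i$. Multiply (12) by $A_{ip}\zeta_p$ and sum over $i$ and $p$. Using (9), (10) and (11), we get
$$\frac{n^3}{256}\le O(kn^2)+\sum_{r=1,2,4,\dots,n/2}O\big(\sqrt{kr}\,n^2+kn^2\sqrt{\log n}\big)=O\big(\sqrt k\,n^{5/2}+kn^2\log^{3/2}n\big).$$
Thus $k=\Omega(n/\log^{3/2}n)$. □

Next we show that some stretch is necessary. The line arrangement in the proof is taken from Pach, Tardos and Tóth [2009].

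**Theorem 11.** *For $h=6$ and every $u\in\mathbb N$, there are two-pin nets in a layered grid that have a fractional routing on shortest paths with loads at most $u$, while every integral routing on shortest paths has an edge of load $2u$.*

**Proof:** By the theorem of Hales and Jewett [1963], for large $k$ every 2-colouring of $\{1,\dots,2u\}^k$ has $2u$ collinear points of one colour. Project generically to the plane and dualize. This gives a finite set of non-vertical lines, at most $2u$ through any point, such that every 2-colouring has $2u$ concurrent lines of one colour.

Clip the lines to a vertical strip with all intersection points in its interior, and direct them from left to right. Draw the resulting plane digraph in a large grid, using only steps to the right and upwards. Each arc becomes a staircase, and each intersection point becomes an in-tree, followed by one edge and an out-tree. Such a drawing is obtained by sweeping from left to right and, at each intersection point, moving all tracks up, starting with the topmost.

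Put this drawing into layers 1 and 2, and a complete grid into layer 3. All these edges get length 1. On one edge of each staircase add $\eta$ times the Euclidean length of its arc, where $\eta>0$ is so small that the additions sum to less than 1. Vias join consecutive layers at every position. They have length 1 between layers 1 and 2 at the ends of the lines, and length 2 otherwise.

Each line gives a net, consisting of its left end in layer 1 and its right end in layer 2. Following the line in either layer costs less than the rectilinear distance plus 2. Any path this short moves only right and up, and uses a single via, at one of its two ends. By the triangle inequality, a shortest path must follow the line. So each net has exactly two shortest paths.

Giving both paths weight $\frac12$ yields loads at most $u$. An integral choice is a 2-colouring of the lines, and so puts $2u$ nets on one edge. □

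## 7 Discussion

Our bounds are asymptotic. The constants are far too large for present track counts, and we do not claim that the algorithm is practical. The additional wires may also fall on edges of fractional load zero, so completely blocked regions are not covered. If such edges were forbidden, a few layers would suffice to draw arbitrary graphs, for which the integrality gap is unbounded.

We do not know whether the error for two-pin nets can be bounded by a constant. The factor $2^{O(\sqrt{\log u})}$ arises because every chord leaves two remainders. For $q$ pins and loads of order $q$, Theorems 1 and 10 place the error between $q^{1/2-o(1)}$ and $q^{1+o(1)}$. It is also open whether the integrality gap of the channel width tends to 1 for nets of unrestricted size, where Theorem 8 gives $2+o(1)$. Finally, we have not treated arbitrary wire widths or Elmore delays.
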